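# One Provider per Domain: What Moderately Distributional Exploration Explores

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain generalization (DG) methods often train on harmful mixtures of styles. Moderately distributional exploration (MODE) draws new style providers for every sample and maximizes the loss over their convex hull, whereas its theory concerns a fixed uncertainty set. We ask which domains this random hull explores. For Gaussian training domains, we show that the hull can be replaced by one selected provider and one deterministic ellipsoid per domain. For every bounded loss, each of the two risks bounds the other up to $\varepsilon$, at the cost of a polynomial factor in the number of providers. This holds although the two search spaces are far apart. We deduce the exact limiting uncertainty set for a single isotropic domain: a union of Wasserstein neighborhoods of shrunken Kullback–Leibler balls. It gives a sharp threshold for the number of providers needed to cover any target with i.i.d. coordinates.

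## 1. Introduction

A classifier can fail when the style of its inputs changes and their meaning does not. Domain generalization seeks protection against such changes without access to the target domain. Distributionally robust optimization (DRO) provides this protection inside an uncertainty set, so the value of a DRO method depends on which domains that set contains.

Dai et al. (2023) proposed MODE, which keeps the content of a sample and searches for its worst style. Their target-risk bound involves the Wasserstein distance from the target to a fixed set $\Omega$. Their algorithm, however, draws random *style providers* for each sample and searches their convex hull. The randomness matters: in their ablation on PACS, freezing the providers lowers accuracy from 86.9% to 85.3%.

This raises the question of which uncertainty set the algorithm really has. Checking whether the hull contains the target styles does not answer it. A low-dimensional hull almost never contains a fresh style even from the training domain, yet its worst-case risk clearly dominates the training risk. What matters is how often the hull *meets* the set of styles on which the model fails, and that set is arbitrary.

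We answer the question for Gaussian training domains. All the faces of the hull together meet essentially the same sets as the cones that join single providers to a ball. The proof reveals the mixing weights in decreasing order and alternates a union bound with Gaussian isoperimetry. These steps lose nothing in the radius of the ball, which lets us compute the limiting uncertainty set exactly.

## 2. Related Work

### 2.1 Domain Generalization and Robust Optimization

MixStyle (Zhou et al., 2021) mixes feature statistics at random, and Li et al. (2022) model these statistics as Gaussian. Sinha et al. (2018) train against Wasserstein perturbations, and Liu et al. (2023) design uncertainty sets that combine a divergence with a transport distance. Here such a combination emerges from the sampling procedure, which also determines both radii. When one selects or reweights samples without mixing them, the required sample size is governed by divergences such as Kullback–Leibler (KL) (Chatterjee & Diaconis, 2018; Block & Polyanskiy, 2023).

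### 2.2 Random Convex Hulls

It is well understood when a random hull contains a point or a ball (Gluskin, 1989; Bonnet et al., 2018; Hayakawa et al., 2021). The easy direction of our equivalence is an inclusion of this kind.

Two results are closest to the other direction. Khaoulani (1992) extends the Gordon–Chevet inequality to non-convex Lipschitz functions, which gives an upper bound on their maximum over the hull in terms of Gaussian width. Montanari & Zhou (2022) study the empirical distributions of projections of a Gaussian cloud, with sample size proportional to dimension. They enclose these distributions in a Wasserstein neighborhood of a KL ball, with unspecified constants. The idea of such an outer bound is theirs. For convex combinations, we obtain a two-sided comparison for arbitrary bounded losses and identify the limiting set exactly.

Our union bound is in the spirit of generalized random energy models (Bolthausen & Kistler, 2006). Johnston (2025) also studies convex combinations through empirical distributions of coordinates.

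## 3. Learning Setups

Write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^d$, and $\mathsf N=\mathcal N(0,1)$. If $U\sim Q$, then $aQ$ denotes the law of $aU$.

**Causal Assumption.** As in Dai et al. (2023), an input is $\mathbf G(S,C)$, with style $S\in\mathbb R^d$, content $C$ and label $Y$. The pair $(C,Y)$ has the same law in all domains and is independent of the style. We assume that training domain $l\in\{1,\dots,N\}$ has style law $\mathcal N(m_l,\Sigma_l)$, where $\Sigma_l$ may be singular. The target style $S_t$ has an arbitrary law.

**Non-semantic Space.** A training sample with style $s_0$ receives $M$ fresh independent providers $s_{l,1},\dots,s_{l,M}$ from each domain. At full stylization strength, MODE searches
$$H_M=\operatorname{conv}\big(\{s_0\}\cup\{s_{l,i}:l\le N,\ i\le M\}\big).$$
The *standard setting* has a single domain with style law $\mathcal N(0,I_d)$. There we count $s_0$ among the providers and write $H_M=\operatorname{conv}\{s_1,\dots,s_M\}$.

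**Model and Risks.** The loss is Borel and takes values in $[0,1]$. For a model $\mathbf f_{\mathbf w}$ and a random search space $T$, let
$$R_T(\mathbf w)=\mathbb E\sup_{s\in T}\ell(\mathbf f_{\mathbf w}\circ\mathbf G;s,C,Y),\qquad R_t(\mathbf w)=\mathbb E\,\ell(\mathbf f_{\mathbf w}\circ\mathbf G;S_t,C,Y).$$
The *coverage gap* of the target is
$$\Gamma_M=\sup_{g:\mathbb R^d\to[0,1]\ \text{Borel}}\Big\{\mathbb E\,g(S_t)-\mathbb E\sup_{H_M}g\Big\}.$$
Conditioning on $(C,Y)$ gives $R_t(\mathbf w)\le R_{H_M}(\mathbf w)+\Gamma_M$. No smaller constant is valid for all mechanisms, models and losses.

**Problem 1.** (Target Coverage). Determine the targets for which $\Gamma_M$ is small.

## 4. Learning Strategy

### 4.1 Motivation

Consider the standard setting. A fixed mixture $\sum_i\alpha_is_i$ has the law of $as_1$, where $a=|\alpha|$, so mixing without optimization only shrinks the training domain. The power of mixing must therefore come from choice. There are about $M^k$ ways to choose $k$ providers, against $M$ ways to choose one.

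An adversary who uses a single provider with weight $a$ has weight $1-a$ left over. It can spend this weight on any point of the ball of radius about $\sqrt{2\log M}$ that a large hull contains. We will see that this pays for all the lost choices.

### 4.2 Anchored Exploration

Let $r_M=\sqrt{2\log M}$ and $\mathcal E_l=m_l+r_M\Sigma_l^{1/2}\mathbb B$. *Anchored exploration* selects one provider, the anchor, from each domain and searches
$$A_M=\bigcup_{i_1,\dots,i_N\le M}\operatorname{conv}\big(\{s_0,s_{1,i_1},\dots,s_{N,i_N}\}\cup\mathcal E_1\cup\dots\cup\mathcal E_N\big).$$
In the standard setting this is
$$A_M=\bigcup_{i\le M}\ \bigcup_{0\le a\le1}\big(as_i+(1-a)r_M\mathbb B\big).$$
This set approximates the hull poorly. If $\log M=o(d)$, the midpoint $(s_1+s_2)/2$ lies at distance $(\tfrac12+o(1))\sqrt d$ from $A_M$ with high probability.

### 4.3 Theoretical Insights

There are two main results.

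- Theorem 1 shows that the two explorations nevertheless have equivalent risks.
- Theorem 2 identifies the limiting uncertainty set and the coverage threshold.

**Theorem 1.** (One Provider per Domain). *Let $M\ge2$ and $0<\varepsilon<1$.*

*(i) Put $\Lambda=\lceil1000(d+\log M+N/\varepsilon)\rceil$ and $M'=M\Lambda^{12}$. For every mechanism, model and loss,*
$$R_{H_M}(\mathbf w)\le R_{A_{M'}}(\mathbf w)+\varepsilon\qquad\text{and}\qquad R_{A_M}(\mathbf w)\le R_{H_{M'}}(\mathbf w)+\varepsilon.\tag{1}$$

*(ii) Suppose that the loss is $L$-Lipschitz in $s$ and that $\|\Sigma_l\|_{\rm op}\le\sigma^2$ for all $l$. Then, in every dimension, the first inequality holds for all $M'\ge(MN(1+L\sigma)/\varepsilon)^{c_0}$, where $c_0$ is a universal constant.*

Thus every target needs the same number of providers under both explorations, up to a polynomial factor and an additive $\varepsilon$ in the gap.

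The second inequality in (1) must depend on the dimension. In the standard setting $0\in A_M$ always, whereas $0\notin H_{M'}$ almost surely if $M'\le d$. The Gaussian assumption cannot be dropped either.

**Proposition 1.** (Necessity of Gaussian Styles). *In the standard setting, replace $\mathcal N(0,I_d)$ by $\mu^{\otimes d}$, where $\mu\ne\mathsf N$ has mean $0$ and variance $1$. There are losses $g_d$ such that $\mathbb E\sup_{H_2}g_d\to1$ as $d\to\infty$, while $\mathbb E\sup_{A_{M'}}g_d\to0$ whenever $\log M'=o(d)$.*

Selecting an anchor costs KL divergence, and moving within the ball costs transport. This suggests the following set of laws on $\mathbb R$.

**Definition 1.** (Explored Uncertainty Set). For $\kappa\ge0$, let $\Omega_\kappa$ consist of the laws $P$ for which some $a\in[0,1]$ and some law $Q$ satisfy
$$\mathrm{KL}(Q\|\mathsf N)\le\kappa,\qquad \mathrm W_2(aQ,P)\le(1-a)\sqrt{2\kappa}.\tag{2}$$
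Here $\mathrm W_2$ is the Wasserstein-2 distance. Let $\kappa^*(P)=\inf\{\kappa:P\in\Omega_\kappa\}$.

**Theorem 2.** (Exact Uncertainty Set and Risk Estimation). *In the standard setting, let $d\to\infty$ with $(\log M)/d\to\kappa\in(0,\infty)$.*

*(i) For every bounded continuous $\varphi:\mathbb R\to\mathbb R$,*
$$\max_{s\in H_M}\frac1d\sum_{j=1}^d\varphi(s(j))\ \longrightarrow\ \max_{P\in\Omega_\kappa}\int\varphi\,dP\qquad\text{in probability.}$$

*(ii) Let the target style have law $P^{\otimes d}$. Then $\Gamma_M\to0$ if $\kappa>\kappa^*(P)$, and $\Gamma_M\to1$ if $\kappa<\kappa^*(P)$. The second conclusion holds even if the losses are restricted to be $O(d^{-1/2})$-Lipschitz.*

**The Trade-off of $a$.** At $a=1$, condition (2) is a KL ball around the training domain. At $a=0$, it is a Wasserstein ball around the mean style. In between, the adversary gains transport radius by shrinking the anchor, and its KL budget stays the same.

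**The Trade-off of $M$.** Above $e^{d\kappa^*(P)}$ providers, on the exponential scale, the MODE risk bounds the target risk with vanishing error and no Lipschitz assumption. Below this number, it gives no nontrivial guarantee of that form. Increasing $M$ also increases the risk being minimized, as part (i) quantifies.

## 5. Examples

**Corollary 1.** (Explicit Thresholds). *Let $P$ have second moment $v<\infty$.*

*(a) If $P=\mathcal N(m,\sigma^2)$ with $\sigma\le1$, then $\kappa^*(P)=m^2/2$.*

*(b) If $\log(dP/d\mathsf N)$ is a finite convex function, then $\kappa^*(P)=\mathrm{KL}(P\|\mathsf N)$. This covers $\mathcal N(m,\sigma^2)$ with $\sigma\ge1$.*

*(c) If $P$ has differential entropy $h$ and entropy power $p=e^{2h}/(2\pi e)\in(0,1)$, then*
$$\kappa^*(P)\le\frac{v-p}2<\min\Big\{\mathrm{KL}(P\|\mathsf N),\frac v2\Big\}.$$

**Comparison.** Selecting the worst provider without mixing has the usual rejection-sampling threshold $\mathrm{KL}(P\|\mathsf N)$. If the providers are frozen, the model may depend on them, and the gap becomes the target mass outside the hull. Its threshold is $v/2$, by Lemma 4 and the bound $\mathbb P(y\in H_M)\le Me^{-|y|^2/2}$.

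| Target $P$ | No mixing | Frozen providers | MODE |
|---|---|---|---|
| $\mathcal N(1,1)$ | 0.5 | 1 | 0.5 |
| $\mathcal N(0,4)$ | 0.807 | 2 | 0.807 |
| $\mathcal N(0,1/4)$ | 0.318 | 0.125 | 0 |
| Uniform on $[-\sqrt3,\sqrt3]$ | 0.176 | 0.5 | at most 0.149 |

*Table 1. Critical values of $(\log M)/d$.*

Mixing does not improve the exponent for shifted or dilated targets. For every target in case (c), which has less entropy than the training domain, mixing and redrawing together save an exponential factor over either alone.

**Limitation.** The results concern population risks and exact inner maximization. The factor $\Lambda^{12}$ has not been optimized, and Theorem 1 gives no useful numerical bound for the dozen or fewer providers used in practice.

## 6. Conclusion

For Gaussian styles, the worst mixture of many providers is essentially as strong as one well-chosen provider per domain combined with a move inside an ellipsoid. This identifies the DRO problem that MODE solves in high dimension and the number of providers that a product target requires. Finding the corresponding description for non-Gaussian styles is left open.

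## References

- Block, A. and Polyanskiy, Y. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*, 2023.
- Bolthausen, E. and Kistler, N. On a nonhierarchical version of the generalized random energy model. *Ann. Appl. Probab.*, 2006.
- Bonnet, G., Chasapis, G., Grote, J., Temesvari, D., and Turchi, N. Threshold phenomena for high-dimensional random polytopes. arXiv:1802.04089, 2018.
- Borell, C. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.
- Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- Dai, R., Zhang, Y., Fang, Z., Han, B., and Tian, X. Moderately distributional exploration for domain generalization. *ICML*, 2023.
- Gluskin, E. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.*, 1989.
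- Hayakawa, S., Lyons, T., and Oberhauser, H. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250, 2021.
- Johnston, S. On creating convexity in high dimensions. arXiv:2502.10382, 2025.
- Khaoulani, B. A Gordon–Chevet type inequality. arXiv:math/9201231, 1992.
- Li, X., Dai, Y., Ge, Y., Liu, J., Shan, Y., and Duan, L.-Y. Uncertainty modeling for out-of-distribution generalization. *ICLR*, 2022.
- Liu, Z., Van Parys, B., and Lam, H. Smoothed $f$-divergence distributionally robust optimization. Preprint, 2023.
- Montanari, A. and Zhou, K. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526, 2022.
- Schechtman, G. A remark concerning the dependence on $\varepsilon$ in Dvoretzky's theorem. *Geometric Aspects of Functional Analysis*, 1989.
- Villani, C. *Topics in Optimal Transportation*. AMS, 2003.
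- Zhou, K., Yang, Y., Qiao, Y., and Xiang, T. Domain generalization with MixStyle. *ICLR*, 2021.

## A. Proofs

### A.1 Gaussian Isoperimetry and Notation

Let $\xi\sim\mathcal N(0,I_d)$, and let $\bar\Phi$ be the upper tail of $\mathsf N$. The Gaussian isoperimetric inequality (Borell, 1975) states that, for closed $D$ and $h\ge0$,
$$\mathbb P(\xi\in D)=\bar\Phi(u)\quad\Longrightarrow\quad\mathbb P(\xi\in D+h\mathbb B)\ge\bar\Phi(u-h).\tag{3}$$
We also use that $\bar\Phi$ is log-concave, that $e^{x^2/2}\bar\Phi(x)$ is decreasing, and that $\bar\Phi(x)\ge e^{-x^2/2}/(6x)$ for $x\ge1$.

For a random search space $T$ and a function $g$ with values in $[0,1]$,
$$\mathbb E\sup_Tg=\int_0^1\mathbb P\big(T\cap\{g>u\}\ne\emptyset\big)\,du.\tag{4}$$
The suprema and projections below produce analytic sets, which are measurable for completed measures.

Let $\widehat P_s$ be the empirical law of the coordinates of $s$. Let $d_{BL}$ be the bounded-Lipschitz distance, which metrizes weak convergence and has convex balls.

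### A.2 Proof of Theorem 1

First consider the standard setting and a function $g$ with values in $[0,1]$. Apply the lemmas of Section A.6 with $\varepsilon/N$ in place of $\varepsilon$. Lemma 2 gives, for every analytic set $B$,
$$\mathbb P(H_M\cap B\ne\emptyset)\le\mathbb P(A_{M'}\cap B\ne\emptyset)+\varepsilon/N.$$
Lemma 4 gives the same inequality with $H$ and $A$ exchanged. By (4), both comparisons in (1) hold for $g$ with error $\varepsilon/N$.

If $g$ is $L\sigma$-Lipschitz, apply Lemma 3 with $\varepsilon'=\varepsilon/(2N)$ and $\delta=\varepsilon'/(1+L\sigma)$. On any set within distance $\delta$ of $\{g>u\}$, the supremum of $g$ is at least $u-\varepsilon'$. So (4) gives the first comparison with error $2\varepsilon'=\varepsilon/N$, for $M'$ as in part (ii).

For $N$ domains, define
$$J(T_1,\dots,T_N)=\Big\{\lambda_0s_0+\sum_{l=1}^N\lambda_lt_l:\ \lambda_l\ge0,\ \sum_{l=0}^N\lambda_l=1,\ t_l\in T_l\Big\}.$$
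Then $H_M=J(H^1,\dots,H^N)$ and $A_M=J(A^1,\dots,A^N)$. Here $H^l$ and $A^l$ are the images of the standard sets under $x\mapsto m_l+\Sigma_l^{1/2}x$, built from independent draws for different $l$.

Condition on $(s_0,C,Y)$ and on all arguments of $J$ except the $l$-th. The supremum of the loss over $J$ is then the supremum of a fixed function $g:\mathbb R^d\to[0,1]$ over the $l$-th standard set. In case (ii), $g$ is a supremum of $L\sigma$-Lipschitz functions, so it is $L\sigma$-Lipschitz. We may therefore replace the $N$ arguments one at a time, at a cost of $\varepsilon/N$ each. ∎

### A.3 Proof of Proposition 1

Let $P$ be the law of $(U_1+U_2)/2$ for independent $U_1,U_2\sim\mu$. If $P=a\mu$ with $a\ge0$, comparing variances gives $a=2^{-1/2}$. Iterating this identity and using the central limit theorem then gives $\mu=\mathsf N$. Hence $\eta=\min_{a\in[0,1]}d_{BL}(P,a\mu)>0$.

Let $g_d(s)=\mathbf 1\{d_{BL}(\widehat P_s,P)<\eta/2\}$. With probability tending to one, $g_d((s_1+s_2)/2)=1$. By Sanov's theorem and a union bound, all $M'=e^{o(d)}$ providers satisfy $d_{BL}(\widehat P_{s_i},\mu)<\eta/4$ with probability tending to one. Scaling by $a\le1$ does not increase $d_{BL}$. Adding a vector of norm at most $r_{M'}$ moves the empirical law by at most $r_{M'}/\sqrt d\to0$. So, on this event, $g_d$ vanishes on $A_{M'}$ for large $d$. ∎

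### A.4 Proof of Theorem 2

**Compactness.** Suppose that $P_k\in\Omega_{\kappa_k}$, with witnesses $(a_k,Q_k)$, and that $\kappa_k\to\kappa$. Condition (2) bounds the second moments of $Q_k$ and $P_k$. Along a subsequence, $a_k$ converges and both laws converge weakly. Since KL and $\mathrm W_2$ are weakly lower semicontinuous, the limit of $P_k$ lies in $\Omega_\kappa$. In particular, $\Omega_\kappa$ is compact.

**Outer bound.** Let $\mathcal C$ be a convex, weakly closed set of laws disjoint from $\Omega_\kappa$, and let $B=\{s:\widehat P_s\in\mathcal C\}$. We claim that
$$\mathbb P(H_M\cap B\ne\emptyset)\to0.\tag{5}$$
Otherwise this probability exceeds some $\varepsilon>0$ for infinitely many $d$. For these $d$, Lemma 2 gives $b\in[0,1]$ such that the event $\operatorname{dist}(b\xi,B)<(1-b)r_{M'}$ has probability at least $1/M'$. Moreover $\kappa_d:=(\log M')/d\to\kappa$.

Let $x$ be $\xi$ conditioned on this event. Let $y$ be a measurably chosen point of the closed set $B$ nearest to $bx$, and let $j$ be an independent uniform coordinate. The law of $x$ has KL divergence at most $\log M'$ from $\mathsf N^{\otimes d}$. By superadditivity and convexity of KL, the law $Q$ of $x(j)$ satisfies $\mathrm{KL}(Q\|\mathsf N)\le\kappa_d$. Also
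$$\mathbb E\big(y(j)-bx(j)\big)^2\le2(1-b)^2\kappa_d.$$
So the law of $y(j)$ lies in $\Omega_{\kappa_d}$. This law equals $\mathbb E\widehat P_y$, so it also lies in $\mathcal C$. Compactness now yields a point of $\mathcal C\cap\Omega_\kappa$, a contradiction.

**Inner bound.** Let $P\in\Omega_{\kappa_0}$ with $\kappa_0<\kappa$. We claim that
$$\sup_{B\ \text{Borel}}\big\{P^{\otimes d}(B)-\mathbb P(H_M\cap B\ne\emptyset)\big\}\to0.\tag{6}$$
Fix $\kappa_0<\kappa_1<\kappa_2<\kappa$ and $\varepsilon\in(0,1)$. By (2), $P$ is the law of $aU+(1-a)Z$ for a pair $(U,Z)$ with $U\sim Q$, $\mathrm{KL}(Q\|\mathsf N)\le\kappa_0$ and $\mathbb EZ^2\le2\kappa_0$. Form vectors $u,z$ from $d$ independent copies of this pair. By the law of large numbers, for large $d$, with probability at least $1-\varepsilon/2$,
$$|z|^2\le2\kappa_1d\qquad\text{and}\qquad\prod_{j}\frac{dQ}{d\mathsf N}(u(j))\le e^{\kappa_1d}.$$
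If $P^{\otimes d}(B)\ge\varepsilon$, a change of measure therefore gives
$$\mathbb P\Big(\big(a\xi+(1-a)\sqrt{2\kappa_1d}\,\mathbb B\big)\cap B\ne\emptyset\Big)\ge\tfrac\varepsilon2e^{-\kappa_1d}.$$
Put $K=\lceil e^{\kappa_2d}\rceil$. For large $d$, uniformly over such $B$, the set $A_K$ meets $B$ with probability at least $1-\varepsilon$. By Lemma 4, $A_K\subset H_M$ with probability at least $1-\varepsilon$. The supremum in (6) is thus eventually at most $2\varepsilon$.

**Part (ii).** If $\kappa>\kappa^*(P)$, combine (6) with (4). If $\kappa<\kappa^*(P)$, some closed $d_{BL}$-ball of radius $\eta>0$ around $P$ avoids $\Omega_\kappa$. The loss
$$g(s)=\big(1-d_{BL}(\widehat P_s,P)/\eta\big)_+$$
is $1/(\eta\sqrt d)$-Lipschitz. Its target risk tends to $1$ by the law of large numbers, and its hull risk tends to $0$ by (5).

**Part (i).** Let the maximum on the right be $v$, attained at $P$ with witnesses $(a,Q)$, and fix $\eta>0$. The upper bound is (5) with $\mathcal C=\{P':\int\varphi\,dP'\ge v+\eta\}$. For $0<\theta<1$, convexity of KL and of $\mathrm W_2^2$ shows that the mixture $\theta P+(1-\theta)\mathcal N(0,a^2)$ lies in $\Omega_{\theta\kappa}$. Take $\theta$ close to $1$ and apply (6) to this mixture and to $B=\{s:\int\varphi\,d\widehat P_s>v-\eta\}$. This gives the lower bound. ∎

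### A.5 Proof of Corollary 1

For $P\in\Omega_\kappa$, write $P$ as the law of $aU+(1-a)Z$, as above. We use the entropy inequality $\mathbb E\psi(U)\le\kappa+\log\int e^\psi d\mathsf N$.

(a) Linear $\psi$ gives $|\mathbb EU|\le\sqrt{2\kappa}$. Also $|\mathbb EZ|\le\sqrt{2\kappa}$, so $m^2\le2\kappa$. Equality is attained with $a=\sigma$, $U\sim\mathcal N(m,1)$ and $Z=m$.

(b) The choice $a=1$ gives the upper bound. Let $\psi=\log(dP/d\mathsf N)$, and let $b$ be a subgradient of $\psi$ at $z$. Then
$$1=\int e^\psi d\mathsf N\ge e^{\psi(z)-bz+b^2/2},$$
so $\psi(z)\le z^2/2$. By convexity, $\mathrm{KL}(P\|\mathsf N)\le a\,\mathbb E\psi(U)+(1-a)\,\mathbb E\psi(Z)\le\kappa$.

(c) Put $a=\sqrt p$, $b=1-a$ and $\kappa=(v-p)/2$, so that $\mathrm{KL}(P\|a\mathsf N)=\kappa/a^2$. Let $W=\mathrm W_2(a\mathsf N,P)$. If $W\le b\sqrt{2\kappa}$, take $Q=\mathsf N$.

Otherwise $\kappa>0$. Put $w=W/\sqrt{2\kappa}$ and $\theta=1-b/w$, and let $P_\theta$ be the point at time $\theta$ on the Wasserstein geodesic from $a\mathsf N$ to $P$. Then $\mathrm W_2(P_\theta,P)=b\sqrt{2\kappa}$. The functional $\mathrm{KL}(\cdot\|a\mathsf N)$ is $a^{-2}$-displacement convex (Villani, 2003, Chapter 5), so
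$$\mathrm{KL}(P_\theta\|a\mathsf N)\le\frac{\theta\kappa}{a^2}-\frac{\theta(1-\theta)W^2}{2a^2}=\frac{\kappa}{a^2}\big(1+b^2-b(w+1/w)\big)\le\kappa.$$
Thus $Q=a^{-1}P_\theta$ satisfies (2). The strict inequalities follow from $p>0$, from $\mathrm{KL}(P\|\mathsf N)=(v-1-\log p)/2$, and from $p>1+\log p$. ∎

### A.6 Necessary Lemmas

All lemmas concern the standard setting, with $M\ge2$ and $0<\varepsilon<1$.

**Lemma 1.** *Let $V\subset(0,1]$ be finite, and let $\rho>0$ satisfy $e^{\rho^2/2}\ge M|V|$. For $0\le n\le M$, $t,m\ge0$ and $w>0$, let*
$$T(n,t,m,w)=\Big\{\alpha\in(V\cup\{0\})^n:\ \sum_i\alpha_i^2=t,\ \sum_i\alpha_i\le m,\ \alpha_i\le w\ \text{for all }i\Big\}.$$
*For every nonempty closed $B$ and every $0\le\tau\le\rho/w$,*
$$\mathbb P\Big(\exists\alpha\in T(n,t,m,w):\sum_i\alpha_is_i\in B\Big)\le\Theta(\tau):=\frac{\mathbb P\big(\operatorname{dist}(\sqrt t\,\xi,B)\le m\rho-\tau t\big)}{\bar\Phi(\tau\sqrt t)}.$$

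*Proof.* We use induction on $n$, for all values of the other parameters at once. The claim is immediate if $T$ is empty or $t=0$, and these cases cover $n=0$. So assume $t>0$. We may also assume $\Theta(\tau)<1$.

We first show that
$$\Theta(\tau')\le\Theta(\tau)\qquad\text{for all }\tau'\ge\tau.\tag{7}$$
This is clear if $\Theta(\tau')=0$. Otherwise write the numerator of $\Theta(\tau')$ as $\bar\Phi(u)$, and put $x=\tau'\sqrt t$ and $h=(\tau'-\tau)\sqrt t$. The set of $\xi$ in the numerator of $\Theta(\tau)$ contains the $h$-neighborhood of the corresponding set for $\tau'$. By (3),
$$1>\Theta(\tau)\ge\frac{\bar\Phi(u-h)}{\bar\Phi(x-h)}.$$
Hence $u>x$. By log-concavity, the last ratio is then at least $\bar\Phi(u)/\bar\Phi(x)=\Theta(\tau')$. This proves (7).

Now fix the position $i$ and the value $v\le w$ of a largest coordinate of $\alpha$. The other coordinates lie in $T(n-1,t-v^2,m-v,v)$. Condition on $s_i$, and apply the induction hypothesis to the other providers and the set $B-vs_i$, with parameter $\tau_v=\rho/v\ge\tau$. This choice gives
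$$(m-v)\rho-\tau_v(t-v^2)=m\rho-\tau_vt.$$
For independent $\xi$, the vector $vs_i+\sqrt{t-v^2}\,\xi$ has the law of $\sqrt t\,\xi$. After averaging over $s_i$, the pair $(i,v)$ therefore contributes at most
$$\frac{\mathbb P\big(\operatorname{dist}(\sqrt t\,\xi,B)\le m\rho-\tau_vt\big)}{\bar\Phi\big(\sqrt{\tau_v^2t-\rho^2}\big)}\le e^{-\rho^2/2}\,\Theta(\tau_v)\le e^{-\rho^2/2}\,\Theta(\tau).$$
The first inequality holds because $e^{x^2/2}\bar\Phi(x)$ decreases, and the second is (7). There are at most $M|V|\le e^{\rho^2/2}$ pairs. ∎

**Rounding.** For an integer $q$, take $V=\{1/q,2/q,\dots,1\}$ and $\rho=\sqrt{2\log(Mq)}$. Round a weight vector $\alpha$ in the simplex down to $\alpha'=\lfloor q\alpha\rfloor/q$. The nonzero rounded vectors have at most $q^2$ different norms, all in $(0,1]$. For each such norm $a$, Lemma 1 with $t=a^2$, $m=1$, $w=a$ and $\tau=\rho/a$ gives
$$\mathbb P\Big(\exists\alpha':\ |\alpha'|=a,\ \sum_i\alpha_i's_i\in B\Big)\le\frac{\mathbb P\big(\operatorname{dist}(a\xi,B)\le(1-a)\rho\big)}{\bar\Phi(\rho)}.\tag{8}$$

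**Constants.** In Lemmas 2 and 4, let $\Lambda=\lceil1000(d+\log M+1/\varepsilon)\rceil$, $M'=M\Lambda^{12}$ and $q=\Lambda^3$. Then $1\le r_M\le\rho\le r_{M'}\le\sqrt\Lambda$, with $\rho^2-r_M^2=6\log\Lambda$ and $r_{M'}^2-\rho^2=18\log\Lambda$. Consequently,
$$\min\{\rho-r_M,\ r_{M'}-\rho\}\ge\Lambda^{-1/2},\qquad\bar\Phi(\rho)\ge\frac1{M\Lambda^4}.\tag{9}$$
Markov's inequality applied to $e^{|\xi|^2/4}$ gives
$$\mathbb P(|\xi|^2>\Lambda)\le2^{d/2}e^{-\Lambda/4}\le\frac1{M\Lambda^{11}}.\tag{10}$$

**Lemma 2.** *If $\mathbb P(H_M\cap B\ne\emptyset)>\varepsilon$, then some $b\in[0,1]$ satisfies*
$$\mathbb P\big(\operatorname{dist}(b\xi,B)<(1-b)r_{M'}\big)\ge\Lambda/M'.$$
*In particular, $A_{M'}$ meets $B$ with probability at least $1-e^{-\Lambda}\ge1-\varepsilon$.*

*Proof.* By (10), all $M$ providers have norm at most $\sqrt\Lambda$, except with probability at most $\varepsilon/2$. By Carathéodory's theorem, every point of $H_M$ has a representation with at most $d+1\le\Lambda$ nonzero weights. Rounding these weights gives a nonzero vector and moves the point by at most $\delta=\Lambda^{-3/2}$.

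Apply (8) to the closed $\delta$-neighborhood of $B$ and sum over the possible norms. We find $a\in(0,1]$ such that $D=\{x:\operatorname{dist}(ax,B)\le(1-a)\rho+\delta\}$ satisfies
$$\mathbb P(\xi\in D)\ge\frac{\varepsilon\,\bar\Phi(\rho)}{2q^2}\ge\frac{500}{M\Lambda^{11}}.$$

We absorb $\delta$ by a slight contraction. Let $\lambda=(1+1/\Lambda)^{-1/2}$, so that $1-\lambda\ge1/(4\Lambda)$. On $\{|x|^2\le\Lambda\}$, the density of $\lambda\xi$ is at least $e^{-1/2}$ times that of $\xi$. By (10),
$$\mathbb P(\lambda\xi\in D)\ge\frac{499\,e^{-1/2}}{M\Lambda^{11}}\ge\frac{\Lambda}{M'}.$$
Take $b=a\lambda$. The claim follows because, by (9),
$$(1-b)r_{M'}-(1-a)\rho=(1-a)(r_{M'}-\rho)+a(1-\lambda)r_{M'}\ge\frac1{4\Lambda}>\delta.$$
The last assertion follows from the independence of the $M'$ providers. ∎

**Lemma 3.** *There is a universal constant $c$ with the following property. If $0<\delta<1$, $\mathbb P(H_M\cap B\ne\emptyset)>\varepsilon$ and $K\ge(M/(\varepsilon\delta))^{c}$, then $\operatorname{dist}(A_K,B)\le\delta$ with probability at least $1-\varepsilon$.*

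*Proof.* Take $q=\lceil(M/(\varepsilon\delta))^{c_1}\rceil\ge2M$ for a large universal constant $c_1$, and let $\rho=\sqrt{2\log(Mq)}$. The function
$$F(x)=\min_{1\le b\le\sqrt M}\{\operatorname{dist}(x,bB)-(b-1)\rho\}$$
is $1$-Lipschitz. For unit $\theta\in\mathbb R^M$, let $X_\theta=F(\sum_i\theta_is_i)$.

We bound the increments by the argument of Schechtman (1989). The vectors $\theta+\theta'$ and $\theta-\theta'$ are orthogonal. Given $\sum_i(\theta_i+\theta_i')s_i$, the difference $X_\theta-X_{\theta'}$ is therefore an odd, $|\theta-\theta'|$-Lipschitz function of a standard Gaussian vector. So it is subgaussian with parameter $|\theta-\theta'|$. Dudley's entropy bound gives, for $\eta\le1$ and a universal $c_2$,
$$\mathbb E\sup_{|\theta-\theta'|\le\eta}|X_\theta-X_{\theta'}|\le c_2\int_0^\eta\sqrt{M\log(3/u)}\,du\le4c_2\sqrt{M\eta}.$$
Take $\eta=2M/q$. For large $c_1$, this supremum is at most $\delta/2$, except with probability at most $\varepsilon/2$.

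Suppose that this bound holds and that $\sum_i\alpha_is_i\in B$ for some $\alpha$ in the simplex. Then $X_{\alpha/|\alpha|}\le-(1/|\alpha|-1)\rho$. Let $a=|\alpha'|$. Since $|\alpha|\ge M^{-1/2}$ and $|\alpha-\alpha'|\le\sqrt M/q$, we have, for large $c_1$,
$$\Big|\frac{\alpha}{|\alpha|}-\frac{\alpha'}a\Big|\le\eta,\qquad\rho\Big(\frac1a-\frac1{|\alpha|}\Big)\le\frac{2\rho M^{3/2}}q\le\frac\delta2.$$
Hence $\sum_i\alpha_i's_i$ lies in the closed set $B_a=\{y:F(y/a)\le\delta-(1/a-1)\rho\}$.

If $\operatorname{dist}(ax,B_a)\le(1-a)\rho$, then $F(x)\le\delta$. Applying (8) to each nonempty $B_a$ and summing gives
$$\mathbb P(F(\xi)\le\delta)\ge\frac{\varepsilon\,\bar\Phi(\rho)}{2q^2}.$$
The right side is at least a fixed negative power of $M/(\varepsilon\delta)$. For large $c$, we have $r_K\ge\rho$, and with probability at least $1-\varepsilon$ some $i\le K$ satisfies $F(s_i)\le\delta$. For the minimizing $b$, this gives $\operatorname{dist}(s_i/b,B)\le(1-1/b)r_K+\delta$, as required. ∎

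The last lemma is known in sharper forms (Gluskin, 1989; Hayakawa et al., 2021). We include a proof with our constants.

**Lemma 4.** *With probability at least $1-\varepsilon$, we have $r_M\mathbb B\subset H_{M'}$, and hence $A_M\subset H_{M'}$.*

*Proof.* Take a $(1/\Lambda)$-net of the unit sphere with at most $(3\Lambda)^d$ points. For a net point $u$, (9) and (10) give
$$\mathbb P\big(\langle\xi,u\rangle\ge\rho,\ |\xi|^2\le\Lambda\big)\ge\frac1{2M\Lambda^4}.$$
So every net point has such a provider among the first $M'$, except with probability at most $(3\Lambda)^de^{-\Lambda^8/2}\le\varepsilon$. On this event, the support function of $H_{M'}$ is at least $\rho-\Lambda^{-1/2}\ge r_M$ in every unit direction. ∎
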